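# Optimal capacity of the Blume-Emery-Griffiths perceptron without spherical constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact storage capacity of the Blume-Emery-Griffiths perceptron is determined for independent ternary patterns of activity $a$, at zero stability and with no constraint on the couplings. For uniform patterns it is $12/5$, the value known for the three-state Potts perceptron. As a function of $a$ it is not monotone and has three regimes, separated by $a_1\approx0.772$ and $a_2\approx0.782$. Below $a_1$ it exceeds Gardner's capacity for storing only whether the output is active. Between $a_1$ and $a_2$ it equals that capacity, and it can be approached only with a diverging ratio of biquadratic to bilinear couplings. Above $a_2$ it equals $2/a$. All results are proved without replicas.

## I. Introduction

A Blume-Emery-Griffiths (BEG) neuron [1] takes the values $-1,0,+1$ and responds to two local fields. One is built from the inputs with couplings $\mathbf J$, the other from the squared inputs with couplings $\mathbf K$. Networks of such neurons arise from maximizing mutual information [2,3]. Bollé, Pérez Castillo and Shim [4] introduced the corresponding perceptron and computed its replica-symmetric Gardner capacity [6]. For uniform patterns they found $2.24$. This is below the value $2.40$ of the three-state clock and Potts perceptrons [7], whose neuron states, as they point out, have a different topology.

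That calculation imposes $|\mathbf J|^2=|\mathbf K|^2=N$, and so does its extension to diluted couplings [5]. For a binary perceptron at zero stability, a spherical constraint costs nothing. For the BEG perceptron only a *common* rescaling of $\mathbf J$ and $\mathbf K$ preserves the output, so two constraints fix a ratio that matters. We ask how many patterns can be stored by any BEG perceptron at all, and which ratio the best one uses.

Freeing the ratio closes the gap to the Potts value, with no change in the neuron. It also produces two transitions. The neuron has two tasks: to decide whether it is active, and to choose its sign if it is. We show that at low activity the two tasks together are easier than the first alone. At high activity they decouple, and the capacity is that of the harder one. In between there is an interval of activities where the capacity *increases* with $a$ and no fixed pair of spheres can reach it. We are not aware of earlier work on the unconstrained model or on these transitions.

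For the binary perceptron, rigorous capacities go back to Cover [8] and to Shcherbina and Tirozzi [9]. We use Gordon's inequality [11] together with convex duality, a method applied to the perceptron by Stojnic [10]. It was developed in [12] and recently extended to matrix variables in [13]. Those comparison theorems concern optimal values of Gaussian problems over bounded sets. Here the two sets of inputs are discrete and dependent, every pattern has to be stored exactly, and the optimal couplings may lie on different scales. To remove the Gaussian assumption we use Lindeberg's method, in the spirit of [14].

Section II defines the model and Section III gives its capacity. The three regimes are derived in Section IV, and the ratio of the couplings is treated in Section V. Section VI contains concluding remarks. The probabilistic arguments are collected in three appendices.

## II. The unconstrained BEG perceptron

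Fix $0<a<1$. The inputs $\xi_j^\mu$, $1\le j\le N$, and the outputs $\xi_0^\mu$, $1\le\mu\le p$, are independent. Each equals $\pm1$ with probability $a/2$ and $0$ with probability $1-a$. We let $N\to\infty$ with $p/N\to\alpha>0$. Couplings $\mathbf J,\mathbf K\in\mathbb R^N$ generate the fields

$$
h^\mu=\frac1{\sqrt N}\sum_jJ_j\xi_j^\mu,\qquad \theta^\mu=\frac1{\sqrt N}\sum_jK_j(\xi_j^\mu)^2 ,
$$

and the response of the neuron is $\mathrm{sign}(h)\,\Theta(|h|+\theta)$. Pattern $\mu$ is *stored* if this response is $\xi_0^\mu$ and there is no tie, that is,

$$
\xi_0^\mu h^\mu>0,\quad \xi_0^\mu h^\mu+\theta^\mu>0\quad(\xi_0^\mu\ne0),\qquad\qquad |h^\mu|+\theta^\mu<0\quad(\xi_0^\mu=0).
$$

Reversing all patterns with output $-1$ changes neither these conditions nor the law of the inputs. So only the type $\tau^\mu=|\xi_0^\mu|$ matters, and we call a pattern *active* if $\tau^\mu=1$. Storage then means that $(h^\mu,\theta^\mu)$ lies in the interior of $W_{\tau^\mu}$, where

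$$
W_1=\{h\ge0,\ h+\theta\ge0\},\qquad W_0=\{\theta\le-|h|\}.
$$

The dual cones, made of the vectors $f$ with $f\cdot w\ge0$ for all $w\in W_\tau$, are

$$
W_1^*=\{f_1\ge f_2\ge0\},\qquad W_0^*=\{f_2\le-|f_1|\}.
$$

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. "With high probability" (w.h.p.) means with probability $1-O(N^{-k})$ for every $k$. The letters $c,C$ denote positive constants independent of $N$.

Couplings are called *spread* if none of their components exceeds $N^{-2/5}|(\mathbf J,\mathbf K)|$ in modulus. If $|(\mathbf J,\mathbf K)|$ is of order $\sqrt N$, this allows components of order $N^{1/10}$.

## III. Optimal capacity

Let $g_1,g_2$ be standard Gaussian variables and let $\tau\in\{0,1\}$ have mean $a$, all three independent. A *force* is a square-integrable function $f=(f_1,f_2)$ of $(g_1,g_2,\tau)$ such that

$$
f\in W^*_\tau\ \text{ almost surely},\qquad \mathbb E f_2=0 .
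$$

Put $\rho_i(f)=(\mathbb E g_if_i)_+/\|f_i\|$.

If $f_2\neq0$, then also $f_1\ne0$. If $f_2=0$, then $f_1$ is nonnegative and vanishes for $\tau=0$. In that case $\rho_1^2\le a/2$, with equality for $f_1=\tau(g_1)_+$. Define

$$
A(a)=\max\Big\{\frac a2,\ \sup_{f:\,f_2\ne0}\ \min\big(\rho_1(f)^2,\rho_2(f)^2\big)\Big\},\qquad \alpha_c(a)=\frac1{A(a)} . \tag{1}
$$

**Theorem 1.** *If $\alpha<\alpha_c(a)$, then w.h.p. there are spread couplings storing all $p$ patterns. If $\alpha>\alpha_c(a)$, then w.h.p. no couplings store them all. Moreover,*

$$
\frac1{\alpha_c(a)}=\inf_{s>0,\ b\in\mathbb R}\ \sup_{\gamma>0}\ \mathbb E\min\Big\{\frac{\gamma v_1^2+v_2^2}{1+\gamma}\ :\ \big(v_1-g_1,\ s(v_2-g_2)+b\big)\in W_\tau\Big\}. \tag{2}
$$

The parameter $s$ stands for $\sqrt{1-a}\,|\mathbf K|/|\mathbf J|$. If it is frozen at $\sqrt{1-a}$, the expression in (2) is the replica-symmetric functional of [4] at zero stability, with the same $\gamma$.

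The failure probabilities are small enough for a union bound over neurons. Hence $\alpha_c$ is also the threshold for making $p$ patterns fixed points of a recurrent BEG network of $N$ neurons, without self-couplings and with no symmetry imposed on the couplings.

The two threshold statements are proved in Appendix B. They rest on the following duality, which also gives (2). Let $e_1=(1,0)$ and $e_0=(0,-1)$, which are interior points of $W_1$ and $W_0$. For $\sigma_1,\sigma_2>0$, $b\in\mathbb R$ and square-integrable functions $v_1,v_2$ of $(g_1,g_2,\tau)$, set

$$
w=\big(\sigma_1(v_1-g_1),\ \sigma_2(v_2-g_2)+b\big). \tag{3}
$$

**Lemma 1.** *(i) If $w\in W_\tau$ almost surely, then $A\le\max_i\|v_i\|^2$.*

*(ii) If $r>\sqrt A$, there is a $w$ of the form (3) with $\|v_1\|,\|v_2\|<r$ and $w\in e_\tau+W_\tau$ almost surely.*

*Proof.* (i) For every force,

$$
0\le\mathbb E f\cdot w\le\sum_i\sigma_i\big(\|v_i\|\|f_i\|-\mathbb Eg_if_i\big).
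$$

Apply this to $f=(\tau(g_1)_+,0)$ and to the forces with $f_2\neq0$.

(ii) The functions (3) with $\|v_1\|,\|v_2\|<r$ form an open convex subset $\mathcal O$ of $L^2\times L^2$. Suppose that it misses the convex set of functions with values in $e_\tau+W_\tau$. By the Hahn-Banach theorem there is an $f\ne0$ such that $\mathbb Ef\cdot w$ is bounded below on the latter set and bounded above on $\mathcal O$.

The first property gives $f\in W_\tau^*$. Since $b,\sigma_1,\sigma_2$ are arbitrary, the second gives $\mathbb Ef_2=0$ and $r\|f_i\|\le\mathbb Eg_if_i$ for both $i$. Whether or not $f_2$ vanishes, it follows that $r^2\le A$, a contradiction. ∎

*Proof of (2).* By Lemma 1 and scaling, $A$ is the infimum over $s,b$ of $\inf_v\max_i\|v_i\|^2$, where $v$ satisfies the constraint in (2) almost surely. For fixed $s,b$, the pairs $(q_1,q_2)$ that dominate $(\|v_1\|^2,\|v_2\|^2)$ for some such $v$ form a convex set. A supporting line at its boundary point on the diagonal gives

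$$
\inf_v\max_i\|v_i\|^2=\max_{0\le\lambda\le1}\inf_v\big(\lambda\|v_1\|^2+(1-\lambda)\|v_2\|^2\big).
$$

By concavity the maximum may be replaced by a supremum over $\lambda=\gamma/(1+\gamma)\in(0,1)$. The infimum over $v$ can then be taken pointwise. ∎

## IV. Dependence on the activity

Let $g,g'$ be independent standard Gaussian variables with distribution function $\Phi$. Write $L(b)=\mathbb E(g-b)_+$ and $\nu=L(0)=1/\sqrt{2\pi}$.

Storing only the signs of the active patterns is Cover's problem, with capacity $2/a$. Storing only the types is Gardner's problem with biased outputs [6], with capacity $\alpha_G=1/A_G$, where

$$
A_G(a)=\min_b\big[a\,\mathbb E(g-b)_+^2+(1-a)\,\mathbb E(g+b)_+^2\big]\le\tfrac12 . \tag{4}
$$

In this section $b=b(a)$ is the minimizer. It satisfies $aL(b)=(1-a)L(-b)$, or equivalently

$$
(2a-1)L(b)=(1-a)b. \tag{5}
$$

A third quantity decides whether $\mathbf J$ can help with the types. For $\lambda\ge0$ put

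$$
P=\mathbb E\big(\lambda(g'-b)_+-g\big)_+^2,\qquad R=\mathbb E\big(|g|-\lambda(g'+b)_+\big)_+^2,
$$

$$
D(\lambda)=aP+(1-a)R,\qquad A_J(a)=1-\min_{\lambda\ge0}D(\lambda). \tag{6}
$$

**Theorem 2.** *The equations $A_G=A_J$ and $A_G=a/2$ have unique solutions $a_1$ and $a_2$ in $(0,1)$. They satisfy $2/3<a_1<a_2<4/5$, and*

$$
\begin{aligned}
&\alpha_G(a)<\alpha_c(a)<2/a &&\text{for } 0<a<a_1,\\
&\alpha_c(a)=\alpha_G(a) &&\text{for } a_1\le a\le a_2,\\
&\alpha_c(a)=2/a &&\text{for } a_2\le a<1 .
\end{aligned}
$$

*The capacity is strictly increasing on $[a_1,a_2]$. Furthermore,*

$$
\alpha_c(2/3)=\frac{12}5,\qquad \alpha_c(a_2)>\frac52,\qquad \alpha_c(a)\sim\frac1{a\ln(1/a)}\quad(a\to0).
$$

Numerical evaluation gives $a_1\approx0.772$ and $a_2\approx0.782$, with capacities about $2.51$ and $2.56$. These values are not used in the proofs. Since $\alpha_G\sim1/(2a\ln(1/a))$ as $a\to0$ [6], the bilinear couplings double the capacity in the sparse limit, although they must store the signs as well.

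*Proof.* **Step 1: the meaning of $A_G$ and $A_J$.** Put

$$
\varphi=\tau(g_2-b)_+-(1-\tau)(b-g_2)_+ .
$$

Then $\mathbb E\varphi=0$. Gaussian integration by parts gives

$$
A_G=\|\varphi\|^2=\mathbb Eg_2\varphi=a\Phi(-b)+(1-a)\Phi(b). \tag{7}
$$

Every force satisfies $\mathbb Eg_2f_2=\mathbb E(g_2-b)f_2\le\mathbb E\varphi f_2$. Therefore $\rho_2^2\le A_G$, with equality exactly when $f_2$ is a positive multiple of $\varphi$.

Let $\mathcal K$ be the convex cone of those $f_1$ for which $(f_1,\lambda\varphi)$ is a force for some $\lambda\ge0$. At fixed $\lambda$ the conditions are $f_1\ge\lambda\varphi$ for $\tau=1$ and $|f_1|\le\lambda|\varphi|$ for $\tau=0$. The squared distance from $g_1$ to this slice is $D(\lambda)$. Hence the projection $f_1^*$ of $g_1$ on $\mathcal K$ has squared norm $A_J$, and

$$
\max_{\mathcal K}\rho_1^2=A_J ,
$$

with the maximum attained at $f_1^*$.

Write $\bar\varphi=aL(b)=\mathbb E\tau\varphi=\mathbb E(1-\tau)|\varphi|$. We have $D(0)=1-a/2$ and $D'(0)=2\nu\bar\varphi-4\nu\bar\varphi<0$. So the minimizer $\lambda^*$ of $D$ is positive, and $A_J>a/2$. Using the force $f^*=(f_1^*,\lambda^*\varphi)$ in (1), we obtain

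$$
A_J>\frac a2,\qquad \min(A_J,A_G)\le A\le\max\Big(\frac a2,A_G\Big). \tag{8}
$$

**Step 2: three cases.** By (1) and (8), $A=a/2$ if $A_G\le a/2$, and $A=A_G$ if $a/2<A_G\le A_J$. In the remaining case $A_J<A_G$ we claim that $a/2<A<A_G$. The lower bound is in (8).

Suppose that $A=A_G$. Take a maximizing sequence in (1), normalized by $\|f_1\|+\|f_2\|=1$, and a weak limit point $f$. It is a force, and it satisfies

$$
\mathbb Eg_1f_1+\mathbb Eg_2f_2\ge\sqrt{A_G},\qquad \mathbb Eg_if_i\ge\sqrt{A_G}\,\|f_i\|\quad(i=1,2).
$$

In particular $f\ne0$. If $f_2=0$, then $A_G\le a/2$, which is false. Otherwise $f_2$ is a positive multiple of $\varphi$. Then $f_1\in\mathcal K$ and $A_G\le A_J$, which is also false.

**Step 3: $A_J<A_G$ for $a\le2/3$.** Let $(f_1,\lambda\varphi)$ be a force. Denote by $F_+$ and $F_-$ the restrictions of $f_1$ to $\{\tau=1,g_1>0\}$ and $\{\tau=1,g_1<0\}$. These two events and $\{\tau=0\}$ contribute to $\mathbb Eg_1f_1$ at most

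$$
\sqrt{a/2}\,\|F_+\|,\qquad -\lambda\nu\bar\varphi,\qquad 2\lambda\nu\bar\varphi ,
$$

respectively. Also

$$
\lambda\bar\varphi/2\le\mathbb E[F_-;\,g_2>b]\le\sqrt{a\Phi(-b)/2}\;\|F_-\|.
$$

The Cauchy-Schwarz inequality now gives

$$
A_J\le a\Big(\frac12+\frac{\Phi(-b)}\pi\Big). \tag{9}
$$

For $a\le1/2$, (7) gives $A_G\ge a$, which exceeds (9). For $1/2\le a\le2/3$, (5) gives $0\le b\le L(b)\le\nu$. Then

$$
A_J\le\frac13+\frac1{3\pi}<\frac12-\frac1{6\pi}\le\frac12-(2a-1)\Big(\Phi(b)-\frac12\Big)=A_G .
$$

**Step 4: monotonicity for $a\ge2/3$.** Let $2/3\le a<a'<1$. By (5), $b(a')>b=b(a)$, and $b\ge L(b)\ge\nu-b/2$. Thus $b\ge2\nu/3$.

The derivative of $\mathbb E(g+b)_+^2-\mathbb E(g-b)_+^2$ in $b$ is $2\mathbb E|g+b|\ge4\nu$. Using $b$ as a trial value in (4) at $a'$ therefore gives

$$
A_G(a')\le A_G(a)-4\nu b\,(a'-a). \tag{10}
$$

Evaluate $P,R$ at $b$ and at the minimizer $\lambda^*$ for $a$. Both are nonincreasing in $b$, so

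$$
A_J(a')\ge A_J(a)-(P-R)(a'-a).
$$

The inequality $D(\lambda^*)\le D(0)$ reads $a(P-\frac12)\le(1-a)(1-R)$. Moreover $R\ge\Phi(-b)$, from the event $g'\le-b$. Consequently

$$
P-R\le\frac{1-R}a-\frac12\le\frac32\Big(\frac12+\nu b\Big)-\frac12 ,
$$

and

$$
P-R-4\nu b\le\frac14-\frac52\nu b\le\frac14-\frac5{6\pi}<0 .
$$

So the continuous functions $A_G$ and $A_G-A_J$ are strictly decreasing on $[2/3,1)$.

By Step 3 and (8), $A_G>A_J>a/2$ on $(0,2/3]$. The trial value $b=1/2$ in (4) gives $A_G(4/5)<0.38<2/5$. This proves that $a_2$ exists, is unique and lies in $(2/3,4/5)$. At $a_2$ we have $A_G<A_J$ by (8), so $a_1$ exists, is unique and lies in $(2/3,a_2)$. Step 2 now yields the three regimes. Monotonicity on $[a_1,a_2]$ follows from (10), and $\alpha_c(a_2)=2/a_2>5/2$.

**Step 5: uniform patterns.** Let $a=2/3$ and $V_\tau=\{w:(w_1,\sqrt3w_2)\in W_\tau\}$. The cones $V_0$, $V_1$ and the mirror image of $V_1$ are three sectors of angle $120^\circ$. Let $v$ be the projection of $(g_1,g_2)$ on the dual sector $V_\tau^*$, which has angle $60^\circ$. Writing $g=(g_1,g_2)$ in this step, we have $v-g\in V_\tau$ and $v\cdot(g-v)=0$.

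The vector $g$ lies in $V^*_\tau$ with probability $1/6$, and projects onto each of its two edges with probability $1/4$. Hence

$$
\mathbb E\,g\cdot v=\mathbb E|v|^2=\frac16\cdot2+2\cdot\frac14\cdot1=\frac56 .
$$

Before the reversal of patterns in Section II, the three sectors are equally likely, so the law of $(g,v)$ is invariant under rotation by $120^\circ$. The reversal changes only the signs of $g_1$ and $v_1$. Therefore

$$
\mathbb Ev_2=0,\qquad \mathbb Eg_iv_i=\|v_i\|^2=\frac5{12}\quad(i=1,2). \tag{11}
$$

The force $(v_1,v_2/\sqrt3)$ gives $A\ge5/12$. Lemma 1(i) with $(\sigma_1,\sigma_2,b)=(1,\sqrt3,0)$ gives $A\le5/12$.

**Step 6: the sparse limit.** Put $\Lambda=\ln(1/a)$. In (3) take $\sigma_1=\sigma_2=1$ and offset $-\beta$, with $\beta=2\sqrt\Lambda$. Choose

$$
v_i=\beta/2+|g_i|\quad(\tau=1),\qquad\qquad v_1=0,\quad v_2=-(|g_1|-g_2-\beta)_+\quad(\tau=0).
$$

Then $w\in W_\tau$. The event $\tau=0$ contributes $O(e^{-\beta^2/4})=O(a)$ to $\|v_2\|^2$. Lemma 1(i) gives $A\le(1+o(1))a\Lambda$.

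Conversely, choose $\beta$ so that the events $E_\pm=\{\pm g_1-g_2>\beta\}$ have probability $q=a\Lambda$. Then $\beta^2\sim4\Lambda$. Take $f=(1,1)$ for $\tau=1$, and

$$
f=\frac a{2q(1-a)}\big[(1,-1)\mathbf 1_{E_+}+(-1,-1)\mathbf 1_{E_-}\big]\qquad\text{for }\tau=0 .
$$

This is a force. It satisfies $\mathbb Eg_if_i\ge a\beta/2$ and $\|f_i\|^2\le a+a^2/(q(1-a))\sim a$. Hence $A\ge(1-o(1))a\Lambda$. ∎

## V. Relative size of the couplings

The next theorem shows that the constraint $|\mathbf J|=|\mathbf K|$ is a real restriction. Its proof is in Appendix C.

**Theorem 3.** *(i) Let $a_1<a<a_2$. There is a constant $C(a)$ with the following property. For $\alpha<\alpha_c$ sufficiently close to $\alpha_c$, w.h.p. all couplings storing the $p$ patterns satisfy*

$$
|\mathbf J|\le C(a)\,(\alpha_c-\alpha)\,|\mathbf K| .
$$

*(ii) Let $a=2/3$ and $\eta>0$. For $\alpha<12/5$ sufficiently close to $12/5$, w.h.p. all spread couplings storing the $p$ patterns satisfy*

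$$
\Big|\frac{|\mathbf K|}{|\mathbf J|}-3\Big|<\eta .
$$

Neither statement is empty, by Theorem 1. Part (i) says that in the middle regime every fixed ratio of the norms fails strictly below $\alpha_c$.

Part (ii) can be compared with the Hebb rule of [2,3]. That rule has prefactors $a^{-2}$ and $a^{-2}(1-a)^{-2}$, multiplying sums whose terms have standard deviations $a$ and $a(1-a)$. Its ratio of norms is therefore asymptotically $1/(1-a)$. For uniform patterns this equals $3$, so there the optimal perceptron selects the ratio prescribed by information theory.

## VI. Concluding remarks

We have found the exact capacity of the BEG perceptron over all couplings. For uniform patterns it coincides with the Potts value, so the topology of the neuron states costs nothing there. Raising the activity from $2/3$ to $a_2$ raises the capacity from $12/5$ to more than $5/2$. Beyond $a_2$ the capacity falls to Cover's value $2$, as if the inactive patterns were absent.

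Our results concern zero stability, since a positive stability has no meaning until a normalization is chosen. They do not cover recurrent networks with symmetric couplings. We have also not proved Theorem 3(ii) for couplings that are not spread. Theorems 1, 2 and 3(i) need no such restriction.

## Appendix A: Three tools

Throughout, $G_1,G_2$ are independent matrices with independent standard Gaussian entries.

**Lemma 2.** *Let $G_1,G_2$ be $m\times n$, and let $\mathbf g_i\in\mathbb R^m$, $\hat{\mathbf g}_i\in\mathbb R^n$ be independent standard Gaussian vectors. Let $u=(u_1,u_2,\dots)$ and $t=(t_1,t_2,\dots)$ range over compact sets, with $u_i\in\mathbb R^n$ and $t_i\in\mathbb R^m$. For continuous $\psi$,*

$$
\begin{aligned}
&\mathbb E\min_u\max_t\Big[\sum_{i=1}^2t_i\cdot G_iu_i+\psi(u,t)\Big]\\
&\quad\ge\mathbb E\min_u\max_t\Big[\sum_{i=1}^2\big(|u_i|\,\mathbf g_i\cdot t_i+|t_i|\,\hat{\mathbf g}_i\cdot u_i\big)+\psi(u,t)\Big]-2\max|u|\max|t| .
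\end{aligned}
$$

*Proof.* Gordon's inequality [11] concerns two centred Gaussian arrays indexed by $(u,t)$. Suppose that the covariance of the first minus that of the second is nonnegative, and vanishes when the two $u$-indices agree. Then, after adding any deterministic $\psi$, the min-max of the first array stochastically dominates that of the second.

Add $\sum_i\zeta_i|u_i||t_i|$ to the first process, with independent standard Gaussian $\zeta_i$. The difference of the covariances becomes

$$
\sum_i\big(|u_i||u_i'|-u_i\cdot u_i'\big)\big(|t_i||t_i'|-t_i\cdot t_i'\big),
$$

which has the required properties. Removing the added term costs at most the stated error. ∎

**Lemma 3.** *Let $X,Y$ be $m\times n$ matrices with $c\le m/n\le C$. Suppose that the pairs $(X_{kj},Y_{kj})$ are independent and have a fixed bounded law with mean zero and identity covariance. Let $\mathcal U$ be a deterministic compact set of points $z=(x,y,b)$ with $|z|\le C$ and $\|x\|_\infty,\|y\|_\infty\le Cn^{-2/5}$. Let $B_k\subset\mathbb R^2$ be closed convex sets within distance $C$ of the origin, and let $\psi$ be $C$-Lipschitz on $\mathcal U$. Put*

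$$
F(X,Y)=\min_{z\in\mathcal U}\Big[\sum_{k=1}^m\mathrm{dist}^2\big(w^k(z),B_k\big)+n\psi(z)\Big],\qquad w^k(z)=\big((Xx)_k,\ (Yy)_k+b\big).
$$

*Then for every $\varepsilon>0$, w.h.p. $|F(X,Y)-\mathbb EF(G_1,G_2)|\le\varepsilon n$, uniformly in $\mathcal U$, $B_k$ and $\psi$.*

*Proof.* We make three approximations, each of which changes the expectation by $O(\varepsilon n)$ in both models.

1. Replace $\mathcal U$ by an $\varepsilon$-net in $\mathcal U$ with at most $(C/\varepsilon)^{2n+1}$ points. The objective has Lipschitz constant $C(n+\|X\|_{\rm op}^2+\|Y\|_{\rm op}^2)$, whose mean is $O(n)$.
2. Replace $\mathrm{dist}^2(\cdot,B_k)$ by its convolution $\ell_k$ with a Gaussian of width $\varepsilon$. The gradient of $\mathrm{dist}^2$ is $2$-Lipschitz, so the change is uniformly $O(\varepsilon^2)$. The second and third derivatives of $\ell_k$ are bounded by $C_\varepsilon$. Also $|\nabla\ell_k|^2\le4\ell_k$ and $\ell_k(w)\le C(1+|w|^2)$.
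3. Replace the minimum by the free energy $F_\beta$ of the net at inverse temperature $\beta=\varepsilon^{-2}$.

Regard $F_\beta$ as a function of one pair $\omega=(X_{kj},Y_{kj})$. Its third derivatives are bounded by $C_\varepsilon n^{-6/5}\langle(1+\ell_k)^2\rangle$, where $\langle\cdot\rangle$ is the Gibbs average. Let $\langle\cdot\rangle_0$ be the Gibbs average with row $k$ removed. An increasing and a decreasing function of $\ell_k$ are negatively correlated, so

$$
\langle(1+\ell_k)^2\rangle=\frac{\langle(1+\ell_k)^2e^{-\beta\ell_k}\rangle_0}{\langle e^{-\beta\ell_k}\rangle_0}\le\langle(1+\ell_k)^2\rangle_0\le C\langle1+|w^k|^4\rangle_0 .
$$

The measure $\langle\cdot\rangle_0$ is independent of row $k$. Averaging over the other entries, whether original or Gaussian, bounds the last expression by $C(1+|\omega|^4)$.

The two laws of $\omega$ agree up to second moments. By Taylor's formula, replacing one pair by a Gaussian pair thus changes $\mathbb EF_\beta$ by at most $C_\varepsilon n^{-6/5}$. All replacements together cost $C_\varepsilon n^{4/5}$. Since $\varepsilon$ is arbitrary, $\mathbb EF(X,Y)-\mathbb EF(G_1,G_2)=o(n)$.

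For concentration, let $F^{(k)}$ be the minimum without row $k$, attained at $z^{(k)}$. Then

$$
0\le F-F^{(k)}\le\mathrm{dist}^2\big(w^k(z^{(k)}),B_k\big).
$$

The right side has bounded moments of all orders, because $z^{(k)}$ is independent of row $k$. The same is therefore true of the martingale differences obtained by revealing the rows one at a time. Burkholder's inequality gives $\mathbb E|F-\mathbb EF|^{2q}\le C_qn^q$ for every integer $q\geq1$, and Markov's inequality finishes the proof. ∎

The next lemma contains two Kashin-type estimates. Related statements can be found in [16].

**Lemma 4.** *Let $M$ be an $m\times N$ matrix with $c\le m/N\le C$, whose entries are independent and have a fixed bounded, centred, nondegenerate law. W.h.p. $\|M\|_{\rm op}\le C\sqrt N$, and the following hold.*

*(i) If $m\ge(1+\zeta)N$ with fixed $\zeta>0$, then $\|Mx\|_1\ge cN|x|$ for all $x$.*

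*(ii) For every $d\in\mathbb R^m$ there is a $\Delta\in\mathbb R^N$ with*

$$
\sum_j\Delta_j=0,\qquad\|\Delta\|_\infty\le C|d|/N,\qquad\|M\Delta-d\|_\infty\le C|d|/\sqrt N .
$$

*Proof.* The bound on the operator norm is standard.

(i) Consider an $m'\times N$ matrix, $m'\geq N$, with independent identically distributed centred subgaussian entries of unit variance. By [15], its smallest singular value exceeds $\varepsilon(\sqrt{m'}-\sqrt{N-1})$, except with probability $(C\varepsilon)^{m'-N+1}+e^{-cm'}$.

For small $\eta$, a union bound shows that w.h.p. every matrix obtained from $M$ by deleting $\lceil\eta N\rceil$ rows has smallest singular value at least $c\sqrt N$. Delete the rows where $Mx$ is largest in modulus. The remaining entries are at most $\|Mx\|_1/(\eta N)$, so $c\sqrt N|x|\le\sqrt m\,\|Mx\|_1/(\eta N)$.

(ii) Let $M'$ have the $\lfloor N/2\rfloor$ columns $M_{\cdot,2j-1}-M_{\cdot,2j}$. For a fixed unit vector $u$, the entries of $M'^Tu$ are independent, with fixed variance and bounded fourth moment. By the Paley-Zygmund and Chernoff inequalities, $\|M'^Tu\|_1\ge cN$ except with probability $e^{-cN}$.

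W.h.p. also $\|M'^Tu\|_1\le CN|u|$ for all $u$. A union bound over a net then extends the lower bound, with a smaller $c$, to all unit vectors with at most $\eta N$ nonzero entries, if $\eta$ is small.

Split an arbitrary $u$ into its $\lfloor\eta N\rfloor$ entries of largest modulus and the rest. The rest has norm at most $C\|u\|_1/\sqrt N$. Combining the upper and lower bounds gives

$$
d\cdot u\le|d||u|\le C|d|\Big(\frac{\|M'^Tu\|_1}N+\frac{\|u\|_1}{\sqrt N}\Big)\qquad\text{for all }u .
$$

The right side is the support function of the compact convex set

$$
\big\{M'x+d':\ \|x\|_\infty\le C|d|/N,\ \|d'\|_\infty\le C|d|/\sqrt N\big\}.
$$

So this set contains $d$. Take $\Delta=(x_1,-x_1,x_2,-x_2,\dots)$, with a final zero if $N$ is odd. ∎

## Appendix B: Proof of Theorem 1

We condition on the types. W.h.p. the number of active patterns is $ap+O(N^{3/4})$, and all estimates below are uniform on this event. Put $r=\alpha^{-1/2}$ and

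$$
X_{\mu j}=\frac{\xi_j^\mu}{\sqrt a},\qquad Y_{\mu j}=\frac{(\xi^\mu_j)^2-a}{\sqrt{a(1-a)}},\qquad x=\sqrt{\frac aN}\,\mathbf J,\qquad y=\sqrt{\frac{a(1-a)}N}\,\mathbf K .
$$

The pairs $(X_{\mu j},Y_{\mu j})$ satisfy the assumptions of Lemma 3. With $z=(x,y,b)$, the fields are

$$
w(z)=(Xx,\ Yy+b\mathbf 1),\qquad b=\sqrt{\frac a{1-a}}\,\sum_jy_j . \tag{B1}
$$

Unless stated otherwise we treat $b$ as a free variable. We write $w_G(z)$ for the fields with $G_1,G_2$ in place of $X,Y$.

### 1. Storage below $\alpha_c$

Here $r^2>A$. Take $\sigma_i,b,v$ from Lemma 1(ii). Let $\mathcal B=\prod_\mu(e_{\tau^\mu}+W_{\tau^\mu})$ and $e=(e_{\tau^\mu})_\mu$, and put

$$
Z=\min_{|x|\le\sigma_1,\ |y|\le\sigma_2}\mathrm{dist}\big(w_G(x,y,b),\mathcal B\big).
$$

Let $T_0$ be the intersection of $\prod_\mu W^*_{\tau^\mu}$ with the unit ball. Since $\mathrm{dist}(w,\mathcal B)=\max_{t\in T_0}t\cdot(e-w)$, the minimax theorem gives

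$$
-Z=\min_{t\in T_0}\max_{x,y}\ t\cdot(w_G-e).
$$

Apply Lemma 2 to the transposed matrices, with $t$ as the minimizing variable. In the comparison process choose $x,y$ of maximal length along the two Gaussian vectors $\hat{\mathbf g}_i\in\mathbb R^N$. After changing the sign of the Gaussian vectors $\mathbf g_i\in\mathbb R^p$, we get

$$
-\mathbb EZ\ge\mathbb E\min_{t\in T_0}\Big[\sum_i\sigma_i\big(|t_i||\hat{\mathbf g}_i|-\mathbf g_i\cdot t_i\big)+b\,\mathbf 1\cdot t_2-t\cdot e\Big]-C .
$$

Evaluate the functions $v$ and $w$ of (3) at $(g_1^\mu,g_2^\mu,\tau^\mu)$ for each $\mu$, and call the resulting vectors $\mathbf v_i$ and $\mathbf w$. Since $\mathbf w\in\mathcal B$, the bracket equals

$$
\sum_i\sigma_i\big(|t_i||\hat{\mathbf g}_i|-\mathbf v_i\cdot t_i\big)+t\cdot(\mathbf w-e)\ \ge\ -\sum_i\sigma_i\big(|\mathbf v_i|-|\hat{\mathbf g}_i|\big)_+ .
$$

Now $|\mathbf v_i|^2/N\to\alpha\|v_i\|^2<1$ and $|\hat{\mathbf g}_i|^2/N\to1$ in $L^1$. Hence $\mathbb EZ=o(\sqrt N)$.

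Multiplying $G_1,G_2$ on the right by independent uniform orthogonal matrices preserves their law, and rotates a minimizing $x$ and $y$ uniformly. So with probability tending to one, the minimum is attained in the set $\mathcal U$ defined by the further conditions

$$
\|x\|_\infty,\|y\|_\infty\le N^{-9/20},\qquad \Big|\sum_jy_j\Big|\le\ln N .
$$

The minimal squared distance over $\mathcal U$ is always at most $CN$, as $x=y=0$ is allowed. Its mean is therefore $o(N)$. By Lemma 3, for every $\varepsilon>0$ there is w.h.p. a $z\in\mathcal U$ with $\mathrm{dist}(w(z),\mathcal B)\le\varepsilon\sqrt N$.

Apply Lemma 4(ii) to $X$ and to $Y$, with $d$ the respective component of the displacement from $w(z)$ to its nearest point in $\mathcal B$. This changes each component of $x,y$ by at most $C\varepsilon/\sqrt N$ and keeps $\sum_jy_j$ fixed. Afterwards *every* pair of fields is within $C\varepsilon$ of $e_{\tau^\mu}+W_{\tau^\mu}$.

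It remains to enforce the relation for $b$ in (B1). This is done by adding a constant of size $O(\ln N/N)$ to all $y_j$. By Hoeffding's inequality, w.h.p. $\|Y\mathbf 1\|_\infty\le N^{3/4}$, so each component of $Yy$ changes by $o(1)$. For small $\varepsilon$, all patterns are now stored.

Finally, $h^\mu\ge1/2$ for all active patterns and $\|X\|_{\rm op}\le C\sqrt N$, so $|x|\ge c$. All components of $x,y$ are $O(N^{-9/20})$. The couplings are thus spread.

### 2. An inequality for all solutions

For a force $f$, put

$$
\delta_i(f)=\mathbb Eg_if_i-r\|f_i\|.
$$

These quantities are continuous in $f$. Bounded forces are dense among the forces with $f_2\ne0$. Indeed, one can set $f$ to zero where it is large, and then multiply it on $\{\tau=0\}$ by a constant close to one to restore $\mathbb Ef_2=0$.

Let $f$ be a force with $|f|\le\Gamma$. Let $k_1\in W_1^*$ and $k_0\in W_0^*$ be fixed vectors such that $f\in k_\tau+W_\tau^*$ almost surely. Define the compact convex set

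$$
T=\big\{t:\ t^\mu\in k_{\tau^\mu}+W^*_{\tau^\mu}\ \text{ and }\ |t^\mu|\le\Gamma\ \text{ for all }\mu\big\}.
$$

For any deterministic compact set $\mathcal U$ of points with $|z|\le C$, we claim that

$$
\frac1p\,\mathbb E\min_{z\in\mathcal U}\max_{t\in T}\big[-t\cdot w_G(z)\big]\ge\min_{z\in\mathcal U}\big[\delta_1(f)|x|+\delta_2(f)|y|\big]-o(1). \tag{B2}
$$

To see this, apply Lemma 2 to $-G_1,-G_2$, and choose $t^\mu=f(g_1^\mu,g_2^\mu,\tau^\mu)$ in the comparison process. Its value is at least

$$
|x|\big(\mathbf g_1\cdot t_1-|t_1||\hat{\mathbf g}_1|\big)+|y|\big(\mathbf g_2\cdot t_2-|t_2||\hat{\mathbf g}_2|\big)-b\,\mathbf 1\cdot t_2 .
$$

After division by $p$, the three coefficients converge in $L^1$ to $\delta_1(f)$, $\delta_2(f)$ and $\mathbb Ef_2=0$. This proves (B2).

**Lemma 5.** *With $f,k_0,k_1$ as above, put $\delta=(-\delta_1(f))_++(-\delta_2(f))_+$. For every $\varepsilon>0$, w.h.p. every $z$ with $w^\mu(z)\in W_{\tau^\mu}$ for all $\mu$ satisfies*

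$$
\sum_\mu k_{\tau^\mu}\cdot w^\mu(z)\le(\delta+\varepsilon)\,p\,|z| .
$$

*Proof.* Take $\mathcal U=\{|x|,|y|,|b|\le1\}$ in (B2), and exchange the minimum and the maximum. This gives $\mathbb ES\le(\delta+o(1))p$ for

$$
S=\min_{t\in T}\big(|G_1^Tt_1|+|G_2^Tt_2|+|\mathbf 1\cdot t_2|\big).
$$

As a function of the Gaussian entries, $S$ is $C\sqrt p$-Lipschitz. Its variance is therefore $O(p)$, and $\mathbb ES^2\le(\delta^2+o(1))p^2$.

Now apply Lemma 3 to $X^T,Y^T$. Take the variables $(t_1/\sqrt p,t_2/\sqrt p,0)$ with $t\in T$, the sets $B_k=\{0\}$, and $\psi=(\mathbf 1\cdot t_2/p)^2$. In the Gaussian model the minimum is at most $S^2/p$. So w.h.p. there is a $t\in T$ with

$$
|X^Tt_1|^2+|Y^Tt_2|^2+(\mathbf 1\cdot t_2)^2\le(\delta+\varepsilon)^2p^2 .
$$

For this $t$ we have $t\cdot w(z)\le(\delta+\varepsilon)p|z|$ for *all* $z$, spread or not. If $w^\mu(z)\in W_{\tau^\mu}$, then $t^\mu\cdot w^\mu(z)\ge k_{\tau^\mu}\cdot w^\mu(z)$. Summing over $\mu$ gives the claim. ∎

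### 3. No storage above $\alpha_c$

Here $r^2<A$. Note that $\alpha>2$, by (4) and (8).

Suppose first that $\alpha a>2$, and return to the patterns before reversal. There are $m\ge(2+c)N$ active patterns, whose output signs are uniform and independent of the inputs. For any $m$ vectors in $\mathbb R^N$, linear forms realize at most $2\sum_{j<N}\binom{m-1}j$ strict sign sequences [8]. So the probability of storage is exponentially small.

Otherwise $a/2\le r^2<A$. By (1) there is a bounded force with $\delta_1,\delta_2>0$. Add to it the force $k_\tau$ given by

$$
k_1=\eta\,(2,1),\qquad k_0=\eta\,\big(0,-a/(1-a)\big),
$$

with $\eta>0$ so small that $\delta_1,\delta_2$ stay positive. On $W_\tau$ we have $k_\tau\cdot(h,\theta)\ge c\eta(|h|+|\theta|)$. By Lemma 5, w.h.p. every solution satisfies

$$
c\eta\big(\|Xx\|_1+\|Yy+b\mathbf 1\|_1\big)\le\varepsilon p|z| . \tag{B3}
$$

Lemma 4(i) gives $\|Xx\|_1\ge cN|x|$. Since $\alpha>2$, it also applies to the matrix of differences of disjoint pairs of rows of $Y$. This gives $\|Yy+b\mathbf 1\|_1\ge cN|y|$. Furthermore $p|b|\le\|Yy+b\mathbf 1\|_1+CN|y|$.

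The left side of (B3) is thus at least $c\eta N|z|$. For small $\varepsilon$ this forces $z=0$, which stores no pattern. ∎

## Appendix C: Proof of Theorem 3

We keep the notation of Appendix B and put $r_c=\sqrt A$. Average the inequality $h^\mu+\theta^\mu>0$ over the active patterns, and $\theta^\mu<0$ over the inactive ones. With the bounds on the operator norms, this shows that w.h.p. every solution satisfies

$$
|b|\le C(|x|+|y|). \tag{C1}
$$

**Part (i).** For $a_1<a<a_2$ we have $A=A_G<A_J$. The force $f^*$ of Section IV therefore has $\rho_1>r_c$ and $\rho_2=r_c$.

Take $k_1=(\eta,0)$ and $k_0=0$. Fix $\eta>0$ so small that $\delta_1(f^*+k_\tau)>0$ for all $r$ near $r_c$. The second component is unchanged, so

$$
\delta_2(f^*+k_\tau)=-(r-r_c)\|f_2^*\|.
$$

Approximate $f^*$ by a bounded force, so closely that $\delta\le C(\alpha_c-\alpha)$ in Lemma 5. That lemma, with $\varepsilon=\alpha_c-\alpha$, shows that w.h.p. every solution obeys

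$$
\eta\sum_{\mu\ \rm active}|h^\mu|\le C(\alpha_c-\alpha)\,p\,|z| .
$$

For $\alpha$ near $\alpha_c$ there are more than $5N/4$ active patterns, because $\alpha_c\ge2$ and $a>2/3$. Lemma 4(i), applied to $\lceil5N/4\rceil$ of them, bounds the sum from below by $cN|x|$. Together with (C1) this gives

$$
|x|\le C(\alpha_c-\alpha)(|x|+|y|),
$$

where $C$ depends only on $a$. For $\alpha$ close to $\alpha_c$ the term in $|x|$ can be absorbed on the left, and the claim follows.

**Part (ii).** Take $v$ from Step 5 of Section IV, and the force $f=(v_1,v_2/\sqrt3)$. At $r=r_c$, (11) gives $\delta_1(f)=\delta_2(f)=0$.

The function $v_2(g_2-v_2)$ vanishes where $(g_1,g_2)$ lies inside $V^*_\tau$, although $v_2\neq0$ there. It does not vanish where $\tau=0$ and $(g_1,g_2)$ projects from outside onto an edge of $V_0^*$. So it is not a constant multiple of $v_2$. Hence there is a bounded function $\chi$ with

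$$
\mathbb E\chi v_2=0,\qquad d:=\mathbb E\,\chi\, v_2(g_2-v_2)>0 .
$$

For small $\varepsilon$ of either sign, $f^\varepsilon=(1+\varepsilon\chi)f$ is a force. Use (11) and the identity $v_1(g_1-v_1)=-v_2(g_2-v_2)$. At $r=r_c$ they give, uniformly on $|x|^2+|y|^2=1$,

$$
\delta_1(f^\varepsilon)|x|+\delta_2(f^\varepsilon)|y|=\varepsilon d\Big(\frac{|y|}{\sqrt3}-|x|\Big)+O(\varepsilon^2). \tag{C2}
$$

Since $|\mathbf K|/|\mathbf J|=\sqrt3\,|y|/|x|$, the ratios to be excluded form at most two closed arcs of the quarter circle of values $(|x|,|y|)$. On each arc, $|y|/\sqrt3-|x|$ has a fixed sign and is bounded away from zero. Choose a small $\varepsilon$ of that sign. Then (C2) is at least some $c>0$ on the arc. This remains true, with a smaller $c$, for $r$ near $r_c$ and with $f^\varepsilon$ replaced by a bounded approximation.

Let $\mathcal U$ consist of the points $z$ with $(|x|,|y|)$ on the arc, $|b|\le C$, and $\|x\|_\infty,\|y\|_\infty\le CN^{-2/5}$. By (C1), w.h.p. every spread solution with a ratio on the arc has a positive multiple in $\mathcal U$.

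Apply (B2) with $k_0=k_1=0$, and write $\mathcal W=\prod_\mu W_{\tau^\mu}$. For $t\in T$ we have $-t\cdot w\le\Gamma\sqrt p\ \mathrm{dist}(w,\mathcal W)$. So (B2) and Jensen's inequality give

$$
\mathbb E\min_{z\in\mathcal U}\mathrm{dist}^2\big(w_G(z),\mathcal W\big)\ge cp .
$$

By Lemma 3, the same minimum for the ternary patterns is w.h.p. positive. Hence $\mathcal U$ contains no solution. ∎

## References

[1] M. Blume, V. J. Emery and R. B. Griffiths, Phys. Rev. A **4**, 1071 (1971).

[2] D. R. Dominguez Carreta and E. Korutcheva, Phys. Rev. E **62**, 2620 (2000).

[3] D. Bollé and T. Verbeiren, *An optimal Q-state neural network using mutual information*, cond-mat/0112093.

[4] D. Bollé, I. Pérez Castillo and G. M. Shim, *Optimal capacity of the Blume-Emery-Griffiths perceptron*, Phys. Rev. E **67**, 036113 (2003), cond-mat/0210256.

[5] D. Bollé and I. Pérez Castillo, *Gardner optimal capacity of the diluted Blume-Emery-Griffiths neural network*, cond-mat/0403460.

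[6] E. Gardner, J. Phys. A **21**, 257 (1988).

[7] F. Gerl, K. Bauer and U. Krey, Z. Phys. B **88**, 339 (1992); F. Gerl and U. Krey, J. Phys. A **27**, 7353 (1994).

[8] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

[9] M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003).

[10] M. Stojnic, *Another look at the Gardner problem*, arXiv:1306.3979.

[11] Y. Gordon, Israel J. Math. **50**, 265 (1985).

[12] C. Thrampoulidis, S. Oymak and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, COLT (2015).

[13] R. Ghane, V. Malik and B. Hassibi, *A convex Gaussian min-max theorem for matrix variables*, arXiv:2612.44434.

[14] S. Chatterjee, Ann. Probab. **34**, 2061 (2006); S. Oymak and J. A. Tropp, Inf. Inference **7**, 337 (2018); A. Montanari and B. Saeed, *Universality of empirical risk minimization*, COLT (2022).

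[15] M. Rudelson and R. Vershynin, Commun. Pure Appl. Math. **62**, 1707 (2009).

[16] A. E. Litvak, A. Pajor, M. Rudelson, N. Tomczak-Jaegermann and R. Vershynin, J. Reine Angew. Math. **589**, 1 (2005); Y. Lyubarskii and R. Vershynin, IEEE Trans. Inf. Theory **56**, 3491 (2010).
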